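# The Partial Penalized Likelihood Ratio Test below the Selection Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The chi-squared limit of the partial penalized likelihood ratio test has so far been derived from exact recovery of the support. This requires the tuning parameter to satisfy $\sqrt n\lambda\gg\sqrt p$ in Wang and Cui (2013), and $\sqrt n\lambda\gg\sqrt{s+\log p}$ in later work, where $s$ is the sparsity. We show that the test has its own threshold, $\{2\log_+(p/\sqrt n)\}^{1/2}$, which lies below the threshold for selection. Above it, in general likelihood models and with $p$ possibly much larger than $n$, the test has the null distribution and the local power of the oracle test, although nearly $\min(p,\sqrt n)$ irrelevant variables may be selected. Below it the size can tend to one. When $p\log n=O(\sqrt n)$, the sharp condition is simply $\sqrt n\lambda\to\infty$. The limits also hold when $\lambda$ is chosen by an arbitrary rule from a geometric grid of admissible values.

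**Key Words:** Chi-squared distribution, Likelihood ratio, Partial penalization, Poincaré inequality, SCAD, Tuning parameter

**MSC:** 62F03, 62F05

## 1 Introduction

Folded concave penalties such as SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) allow a sparse model to be fitted as if its support were known. This oracle property is also the usual basis for tests that use these penalties. It is a demanding property, because it fails as soon as one irrelevant variable enters the fit. This paper asks how much penalization a test really needs.

Let $V_1,\dots,V_n$ be iid with density $f(V,\beta_0)$, where $\beta_0=(\beta_{01}^T,\beta_{02}^T)^T\in\mathbf R^p$, $\beta_{01}\in\mathbf R^d$, and $\beta_{02}$ has $s$ nonzero entries in unknown positions. Consider
$$H_0:\beta_{01}=0\qquad\text{vs.}\qquad H_1:\beta_{01}\ne0. \tag{1}$$
Wang and Cui (2013) penalized only the nuisance block and formed the partial penalized likelihood ratio (PPLR) statistic. For fixed $d$ and $p^5/n\to0$, they obtained a $\chi^2_d$ null limit and, under local alternatives, the noncentrality of the oracle test that knows the support. Their proofs use the oracle property of Fan and Peng (2004), and hence the condition $\sqrt{n/p}\,\lambda\to\infty$ of their Lemma 2.

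Shi, Song, Chen and Li (2019) extended partial penalized tests to generalized linear models with $p\gg n$ and $d+s=o(n^{1/3})$. Jacobson (2025) proved such limits for the solutions computed by local linear approximation. Both papers assume
$$\sqrt n\lambda\gg\max\{\sqrt{d+s},\sqrt{\log p}\}. \tag{2}$$
The Wald and score tests of Ham, Yu and Jacobson (2026) for online M-estimation also rest on exact recovery. Debiased and decorrelated tests (van de Geer et al., 2014; Ning and Liu, 2017) need neither recovery nor strong signals. However, their noncentrality is that of the full model, which is generally smaller than that of the oracle. Penalty levels below $\sqrt{2\log p/n}$ are known to be useful for estimation (Bellec, Lecué and Tsybakov, 2018; Feng and Zhang, 2019), but error bounds of that kind do not give the law of the test.

Write $\ell=\log(np)$ and $\log_+=\max(\log,0)$. Let $\sigma^2$ be the largest diagonal entry of the Fisher information among the zero nuisance coefficients. For fixed $d$ we replace the earlier lower bounds on $\lambda$ by
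$$\sqrt n\lambda-\sigma\{2\log_+(p\ell/\sqrt n)\}^{1/2}\longrightarrow\infty, \tag{3}$$
and we show that (3) is essentially sharp. In the setting of Wang and Cui it reads $\sqrt n\lambda\to\infty$, so the factor $\sqrt p$ disappears. For large $p$ it removes $\sqrt s$ from (2) and gives the exact leading term. The results hold for general likelihoods and allow $d+s=o(\sqrt n/\ell)$.

The proof has two main steps. For a Gaussian score, the total effect of the falsely selected variables on the test is an odd function with a small gradient, so it is small regardless of their number. For a general score, we replace the observations by Gaussian ones in about $\ell$ blocks. Each replacement needs a central limit theorem only for the few coordinates that are close to being selected.

Section 2 recalls the statistic and gives a toy example. Section 3 states the results, and Section 4 discusses their limits. The regularity conditions and the proofs are in the Appendix.

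## 2 Partial penalized likelihood and a toy example

### 2.1 Partial penalized likelihood and its test

Let $L_n(\beta)=\sum_i\log f(V_i,\beta)$, and put
$$PQ_n(\beta)=L_n(\beta)-n\sum_{j>d}p_\lambda(|\beta_j|),\qquad T_n=2\{PQ_n(\hat\beta)-PQ_n(\tilde\beta)\}.$$
As in the proofs of Wang and Cui, $\hat\beta$ is a local maximizer of $PQ_n$, and $\tilde\beta$ is a local maximizer subject to $\beta_1=0$, where $\beta_1$ denotes the tested block.

Let $\mathcal T=\{1,\dots,d\}$. Let $\mathcal S$ and $\mathcal N$ index the nonzero and the zero nuisance coefficients. With $I=I(\beta_0)$ the Fisher information, set
$$C_{11.2}=I_{\mathcal{TT}}-I_{\mathcal{TS}}I_{\mathcal{SS}}^{-1}I_{\mathcal{ST}},\qquad \sigma^2=\max_{j\in\mathcal N}I_{jj}.$$
On the $n^{-1/2}$ scale, the tuning parameter and the penalty become
$$\tau=\sqrt n\lambda,\qquad \rho(t)=np_\lambda(|t|/\sqrt n).$$

### 2.2 A toy example

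Some lower bound on $\lambda$ is needed even for $p=2$. Take $V_i\sim N(\beta_0,I^{-1})$ with $I_{11}=I_{22}=1$, $I_{12}=1/2$ and $\beta_0=(\delta/\sqrt n,0)^T$. Use SCAD with $a=3.7$. With $U=\sqrt n\,I\bar V$, direct maximization gives
$$T_n=U_1^2+2G_{3/4}(U_2-U_1/2)-2G_1(U_2),\qquad G_J(w)=\max_v\{wv-Jv^2/2-\rho(v)\}.$$
Under $H_0$, the argument of each $G_J$ is $N(0,J)$. For standard normal $Z$,
$$G_J(\sqrt JZ)=\max_t\{Zt-t^2/2-\rho(t/\sqrt J)\}.$$
This is nondecreasing in $J$. It increases strictly from $J=3/4$ to $J=1$ whenever the maximizer at $J=3/4$ satisfies $0<|t|/\sqrt J<\tau$, an event of positive probability. Hence $ET_n<1$ for every fixed $\tau>0$, and the null law is not $\chi^2_1$.

Moreover $0\le\rho\le(a+1)\tau^2/2$. Thus $T_n$ is within $(a+1)\tau^2$ of the ordinary likelihood ratio statistic, whose law is $\chi^2_1(3\delta^2/4)$. For bounded $\tau$ and large fixed $\delta$, this excludes the oracle limit $\chi^2_1(\delta^2)$.

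Nonstandard limits for bounded $\tau$ are familiar in estimation (Knight and Fu, 2000; Pötscher and Leeb, 2009). The question is how fast $\tau$ must grow with $p$.

## 3 The test below the selection threshold

### 3.1 Null distribution, local power and sharpness

Conditions (A)–(E) are stated in the Appendix. They cover two settings, each with an associated model size $k$:

- **(C1)** the moment conditions of Wang and Cui, with $p^5/n\to0$ and $k=n^{1/5}$;
- **(C2)** exponential tails, with $\ell^3=o(n)$, $k=\sqrt n/\ell$ and $d+s=o(k)$.

Condition (D) asks that the concavity of the penalty be smaller than the least eigenvalue of $I$. For SCAD and MCP this holds when the shape constant $a$ is large enough. Condition (E) is a minimal signal condition.

Call a local maximizer $\beta$ *regular* if it has at most $k$ nonzero entries and $\|\beta-\beta_0\|^2\le k/n$. Under (C1), every root-$(n/p)$-consistent local maximizer is regular with probability tending to one.

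**Theorem 1.** *Assume (A)–(E), (3), and $\log d=o(n\lambda^2)$. Under $H_0$, regular $\hat\beta$ and $\tilde\beta$ exist with probability tending to one, and for any choice of them*
$$\sup_t|P(T_n\le t)-P(\chi^2_d\le t)|\to0.$$

**Theorem 2.** *Assume the same conditions, and let $\beta_{01}=\delta/\sqrt n$ with $\|\delta\|^2=o(\min\{k,n\lambda^2\})$. Regular $\hat\beta$ and $\tilde\beta$ exist with probability tending to one, and for any choice of them*
$$\sup_t|P(T_n\le t)-P\{\chi^2_d(\gamma)\le t\}|\to0,\qquad\gamma=\delta^TC_{11.2}\delta.$$

For fixed $d$ and $\delta$, the restrictions on them hold automatically. The next result shows that the tuning condition cannot be materially weakened.

**Theorem 3.** *Let $d=1$ and $s=0$, let $p\ge2$ satisfy $\ell^3=o(n)$, and use SCAD with $a=3.7$. For each of the following statements there is a model satisfying (A)–(E), with $\sigma=1$, in which it holds for every choice of local maximizers.*

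*(i) If $\sqrt n\lambda$ is bounded, the limit in Theorem 2 fails for some fixed $\delta$. If $\sqrt n\lambda$ has a finite positive limit, the limit in Theorem 1 fails.*

*(ii) If $\sqrt n\lambda-\{2\log_+(p/\sqrt n)\}^{1/2}\to-\infty$, then $T_n\to\infty$ in probability under $H_0$.*

**Remark 1.** If $p\ell=O(\sqrt n)$, condition (3) is $\sqrt n\lambda\to\infty$, which is necessary by Theorem 3(i). If $p\ge n^{1/2+\epsilon}$, the square roots in (3) and in Theorem 3(ii) differ by $o(1)$.

For example, take $\sigma=1$, $p=n^\alpha$ and $n\lambda^2=2r\log n$ with $r>0$. The test is valid for $r>\alpha-1/2$, and its size can tend to one for $r<\alpha-1/2$.

**Remark 2.** The oracle property cannot give these results. In the model used for Theorem 3(ii), the number of falsely selected variables is binomial with parameters $p-1$ and $2\Phi(-\tau)$. In the notation of Remark 1, recovery therefore needs $r\ge\alpha$. When $p\to\infty$, $p\ell=O(\sqrt n)$ and $\tau\to\infty$ slowly, the fit contains $p^{1-o(1)}$ irrelevant variables, and Theorem 1 still applies.

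**Remark 3.** For SCAD, Theorems 1 and 2 contain the two theorems of Wang and Cui for every $a>2$, despite condition (D). Their regime is $\sqrt{p/n}\ll\lambda\ll\min_{j\in\mathcal S}|\beta_{0j}|$. There, replacing $a$ by a larger constant changes $PQ_n$ only by an additive constant on each $O(\sqrt{p/n})$ neighborhood of $\beta_0$, for large $n$. The consistent local maximizers and $T_n$ are unchanged.

The smaller $\lambda$ also admits weaker signals. In their setting, signals much larger than $\sqrt{\log(s+2)/n}$ now suffice, in place of $\sqrt{p/n}$.

### 3.2 Tuning

Wang and Cui choose $\lambda$ from a grid by a BIC-type criterion, and leave the consistency of that criterion open. For the test, selection consistency of the criterion is not needed.

**Theorem 4.** *Let $\Lambda=\{\lambda_0,\lambda_0\varrho,\dots,\lambda_0\varrho^{j_n}\}$ with $\varrho>1$ fixed. Assume (A)–(D). Suppose that $\lambda_0$ satisfies (3) and $\log d=o(n\lambda_0^2)$, that the largest element of $\Lambda$ satisfies (E), and that $\|\delta\|$ is bounded. Let $\hat\lambda$ be any statistic with $P(\hat\lambda\in\Lambda)\to1$. Then the conclusions of Theorems 1 and 2 hold when both fits use $\hat\lambda$.*

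## 4 Conclusion and discussion

The PPLR test needs less penalization than variable selection does. In rough terms, each irrelevant variable must be selected with small probability, and their total number must be small compared with $\sqrt n$. Theorem 3 shows that neither requirement can be dropped in general.

Several limits remain.

- Like the earlier results, ours concern local maximizers and assume a minimal signal. They are not uniform over all sparse $\beta_{02}$.
- Our conditions on the population information, and the restriction $(d+s)\ell=o(\sqrt n)$, are not implied by the fixed-design conditions of Shi et al. (2019).
- The statistic studied here retains the penalty terms. Omitting them, as Shi et al. and Jacobson do, makes no difference under the oracle property, but we do not treat that version below the selection threshold.
- For $p$ close to $\sqrt n$, the sufficient and the necessary thresholds differ by up to $O(\sqrt{\log\log n})$.
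- We do not know whether (3) suffices when the concavity of the penalty exceeds the least eigenvalue of $I$.

## Appendix: Proofs of theorems

Norms are Euclidean or spectral unless marked otherwise, and $\|x\|_0$ counts nonzero entries. The constants $c$ and $C$, and all bounds in the conditions, do not depend on $n$ or $\lambda$.

**(A)** $\log f(V,\beta)$ is three times continuously differentiable on a neighborhood of $\omega=\{\beta:\|\beta-\beta_0\|\le3\sqrt{k/n}\}$. At $\beta_0$ the score has mean zero and covariance $I=-E\nabla^2\log f(V,\beta_0)$.

**(B)** The eigenvalues of $I$ lie in $[m,M]\subset(0,\infty)$.

**(C)** One of the following holds.

- **(C1)** $p^5/n\to0$ and $k=n^{1/5}$. At $\beta_0$, the first partial derivatives of $\log f$ have bounded fourth moments and the second have bounded second moments. The third are dominated on $\omega$ by functions with bounded second moments.
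- **(C2)** $\ell^3=o(n)$, $k=\sqrt n/\ell$ and $d+s=o(k)$. For unit vectors $y$, the directional derivatives $\partial_y\log f(V,\beta_0)$ and $\partial_y^2\log f(V,\beta_0)$ have bounded sub-exponential norms. On $\omega$ we have $|\partial_y^3\log f(V,\beta)|\le\|y\|_V^3$, where $\|\cdot\|_V$ is a random seminorm and $\|y\|_V$ has bounded sub-Gaussian norm for unit $y$.

**(D)** $p_\lambda$ is continuously differentiable on $[0,\infty)$, with $p_\lambda(0)=0$, $p_\lambda'(0)=\lambda$, and $p'_\lambda(t)=0$ for $t\ge a\lambda$. The function $p_\lambda(t)+\nu t^2/2$ is convex. Here $a$ and $\nu\ge0$ are constants, and $\mu:=m-\nu>0$.

**(E)** If $s>0$, then $\beta_{\min}=\min_{j\in\mathcal S}|\beta_{0j}|$ satisfies $\beta_{\min}\ge(a+1)\lambda$ and $n\beta_{\min}^2/\log(s+2)\to\infty$.

The tail conditions in (C2) hold for normal linear regression and for logistic regression with a sub-Gaussian covariate vector $X$, on taking $\|y\|_V=|X^Ty|$. In (D), $\nu=1/(a-1)$ for SCAD and $\nu=1/a$ for MCP. The inequality $\nu<m$ is the population form of the convexity condition in Zhang (2010) and Breheny and Huang (2011).

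We use Bernstein's inequality, Gaussian concentration and the Gaussian Poincaré inequality (Boucheron, Lugosi and Massart, 2013). We also use Theorem 1 of Bonis (2020). It states that if $X_i\in\mathbf R^q$ are iid and centered, with identity covariance and finite fourth moments, then the quadratic Wasserstein distance satisfies
$$\mathcal W_2\Big(n^{-1/2}\sum_{i\le n}X_i,\;N(0,\mathrm{Id})\Big)\le Cq^{1/4}\big\|E[X_1X_1^T\|X_1\|^2]\big\|_{HS}^{1/2}\,n^{-1/2}, \tag{A.1}$$
with $C$ absolute.

Suppose $X_i$ is the image of the score under a matrix of bounded norm. Under (C1), the Hilbert–Schmidt norm in (A.1) is at most $E\|X_1\|^4\le Cp^2$, so the bound is $Cp^{5/4}/\sqrt n$. Under (C2), the matrix has spectral norm at most $Cq$ by Cauchy–Schwarz, so the bound is $Cq/\sqrt n$.

We treat $H_0$ as the case $\delta=0$. Put
$$\beta_*=(0,\beta_{02}^T)^T,\qquad\tilde\delta=(\delta^T,0)^T,\qquad U=n^{-1/2}\nabla L_n(\beta_0)+I\tilde\delta.$$
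In the coordinate $x=\sqrt n(\beta-\beta_*)$ we have $-PQ_n=F-R$, where
$$F(x)=\tfrac12x^TIx-U^Tx+\sum_{j>d}\rho(\sqrt n\beta_{0j}+x_j),\qquad R(x)=L_n(\beta_*+x/\sqrt n)-U^Tx+\tfrac12x^TIx.$$
By (B) and (D), $F$ is $\mu$-strongly convex. The null constraint is $x_{\mathcal T}=0$.

**Lemma 1.** *Under (A)–(C), if $\|\delta\|^2=o(k)$, then*
$$\eta:=\sup\{|y^T\nabla R(x)|:\ \|x\|_0,\|y\|_0\le2k,\ \|x\|\le2\sqrt k,\ \|y\|\le1\}=o_p(1).$$

**Proof.** Let $u=x-\tilde\delta$. For large $n$, $\|u\|\le3\sqrt k$, and $u$ and $y$ lie in a common coordinate subspace of dimension at most $5k$. By Taylor's formula, for some $\bar\beta\in\omega$,
$$y^T\nabla R(x)=y^T\{n^{-1}\nabla^2L_n(\beta_0)+I\}u+\tfrac12n^{-3/2}\nabla^3L_n(\bar\beta)[y,u,u].$$
Under (C1), Hilbert–Schmidt norms give $\eta=O_p(p\sqrt{k/n}+p^{3/2}k/\sqrt n)=o_p(1)$.

Under (C2), take $1/4$-nets of the unit spheres of all these subspaces. Together they have $e^{O(k\ell)}=e^{O(\sqrt n)}$ points. Bernstein's inequality on the nets bounds the first term uniformly by $O_p(\sqrt{k\ell/n}\,\sqrt k)=O_p(\ell^{-1/2})$.

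For the second term, fix a unit $y$ and put $Y_i=\|y\|_{V_i}$ and $\theta=cn^{-1/3}$, with $c$ small. Then
$$E\exp\big(\theta Y_i^3\,1\{Y_i\le n^{1/3}\}\big)\le1+\theta E(Y_i^3e^{cY_i^2})\le e^{C\theta}.$$
Markov's inequality and the sub-Gaussian tail of $Y_i$ give
$$P\Big\{\sum_iY_i^3>(C+1)n\Big\}\le(2n+1)e^{-cn^{2/3}}.$$
A union bound covers the nets. Since $(\sum_i\|y\|_{V_i}^3)^{1/3}$ is a seminorm, the bound extends to the spheres with a larger constant. By polarization, the second term is uniformly $O_p(k/\sqrt n)=o_p(1)$. ∎

The next three lemmas concern the fit to the zero coefficients. For a symmetric matrix $J$ with spectrum in $[m,M]$, define
$$v(w)=\arg\min_v\Big\{\tfrac12v^TJv-w^Tv+\sum_j\rho(v_j)\Big\},$$
$$z(w)=w-(J-\nu\,\mathrm{Id})v(w),\qquad g(w)^2=\sum_j(|w_j|-\tau+1)_+^2.$$

**Lemma 2.** *The maps $v$ and $z$ are odd and Lipschitz, with constants $1/\mu$ and $1+M/\mu$. If $v_j(w)\ne0$, then $|z_j(w)|\ge\tau$. Moreover,*
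$$\|v(w)\|\le g(w)/\mu,\qquad g(z(w))\le(1+M/\mu)\,g(w).$$

**Proof.** The first assertion follows from strong convexity and the evenness of $\rho$. If $v_j\neq0$, the optimality condition is
$$z_j=\{\rho'(|v_j|)+\nu|v_j|\}\operatorname{sgn}(v_j),$$
and the factor in braces is at least $\tau$ by (D). Therefore
$$\mu\|v\|^2\le v^T(w-z)\le\sum_j|v_j|(|w_j|-\tau)\le\|v\|\,g(w).$$
The last bound holds because $g$ is 1-Lipschitz and $\|z-w\|\le M\|v\|$. ∎

Applying Gaussian inequalities to a Lipschitz penalized fit is an established technique; see, for example, Bellec and Zhang (2021). Combined here with oddness, it gives bounds that do not involve the dimension of $w$.

**Lemma 3.** *There are $c_0,C>0$, depending only on $m$, $M$ and $\nu$, with the following property. Let $w\sim N(e,J)$ with $\|e\|\le c_0\tau$. If $B$ has $d$ rows, $\|B\|\le1$, $\|b\|\le1$ and $t\ge1$, then*
$$E\|Bv(w)\|\le C\sqrt d\,\exp(-c_0\tau^2),\qquad P(|b^Tv(w)|>t)\le C\exp\{-c_0(\tau^2+t^2)\}.$$

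**Proof.** First let $e=0$. The functions $z_j$ and $b^Tv$ are odd, so they have mean zero. Gaussian concentration and Lemma 2 give
$$P(v_j\ne0)\le P(|z_j|\ge\tau)\le2\exp(-c\tau^2),\qquad P(|b^Tv|>t)\le2\exp(-ct^2). \tag{A.2}$$

The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Hence, almost everywhere,
$$\|\nabla(b^Tv)\|^2=\Big\|\sum_jb_j1\{v_j\ne0\}\nabla v_j\Big\|^2\le\mu^{-2}\sum_jb_j^2\,1\{v_j\ne0\}.$$
By the Poincaré inequality,
$$E(b^Tv)^2\le M\mu^{-2}\sum_jb_j^2P(v_j\ne0)\le C\exp(-c\tau^2). \tag{A.3}$$
Summing over the rows of $B$ gives $E\|Bv\|^2\le Cd\exp(-c\tau^2)$. For $t\ge1$, the geometric mean of the tail bound in (A.2) and the Chebyshev bound from (A.3) gives
$$P(|b^Tv|>t)\le C\exp\{-c(\tau^2+t^2)/2\}.$$

For general $e$, the density of $N(e,J)$ with respect to $N(0,J)$ has $L^2$ norm
$$\exp(e^TJ^{-1}e/2)\le\exp\{c_0^2\tau^2/(2m)\}.$$
Apply Cauchy–Schwarz and choose $c_0$ small. ∎

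Write $\kappa(\tau)=p\exp\{-(\tau-1)^2/(2\sigma^2)\}$.

**Lemma 4.** *Assume (A)–(D) and $\tau\ge1$. Let $w=e+n^{-1/2}\sum_i\xi_i$, where $e$ is nonrandom and $\xi_i$ is the image of the $i$th score under a nonrandom matrix of bounded norm. Suppose $J=\operatorname{Cov}(\xi_1)$ has spectrum in $[m,M]$ and diagonal entries at most $\sigma^2$. Let $w^G\sim N(e,J)$. Then, for large $n$ and every 1-Lipschitz $\psi$ with values in $[0,1]$,*
$$Eg(w)^2\le CD,\qquad|E\psi(v(w))-E\psi(v(w^G))|\le C\varepsilon,$$
*where*

- *under (C1), $D=\|e\|^2+p$ and $\varepsilon=p^{5/4}/\sqrt n$;*
- *under (C2), $D=\|e\|^2+1+\kappa(\tau)$ and $\varepsilon=D/k$.*

**Proof.** Under (C1), use $g(w)\le\|w\|$, the bound (A.1), and the Lipschitz property of $v$. Assume (C2) from now on.

*The moment bound.* Call a vector a hybrid if it is obtained from $w$ by replacing some of the $\xi_i$ with independent $N(0,J)$ vectors. By Bernstein's inequality, each centered coordinate $Y$ of a hybrid satisfies
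$$P(|Y|>t)\le2\exp\{-t^2/(2\sigma^2+Ct/\sqrt n)\}.$$
Let $t_0=C'\sqrt\ell$. For $t\le t_0$, the right side is at most $C\exp\{-t^2/(2\sigma^2)\}$, because $\ell^3=o(n)$. For $t\ge t_0$, it is at most $2\exp\{-tt_0/(4\sigma^2)\}$. Integrating, with $C'$ large, gives
$$E(|Y|-\tau+1)_+^2\le C\exp\{-(\tau-1)^2/(2\sigma^2)\}+1/p.$$
Since $g$ is 1-Lipschitz, $Eg^2\le CD$ for every hybrid, including $w$ itself.

*Replacing one block.* Split the sample into $N=\lceil C_*\ell\rceil$ blocks of size at most $2n/N$, where $C_*$ is a large constant. Replace the blocks by Gaussian ones, one at a time. A single step compares $y+\Delta$ with $y+\Delta'$. Here $\Delta$ is $n^{-1/2}$ times the sum over the current block, $\Delta'$ is its Gaussian counterpart, and $y$ collects all other terms.

Condition on $y$, and put
$$\bar z=E\{z(y+\Delta')\mid y\},\qquad K=\{j:|\bar z_j|>\tau-1/2\}.$$
By Jensen's inequality, Lemma 2 and the moment bound,
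$$E|K|\le4Eg(\bar z)^2\le CD.$$
The set $K$ is fixed given $y$. Applying (A.1) to the vectors $J_{KK}^{-1/2}\xi_{i,K}$ in the block, we can couple $\Delta_K$ and $\Delta'_K$ so that
$$E(\|\Delta_K-\Delta'_K\|\mid y)\le C|K|/\sqrt n. \tag{A.4}$$
Extend this to a coupling of $\Delta$ and $\Delta'$ by drawing the remaining coordinates from their conditional laws.

Let $\mathcal E$ be the event on which each of
$$\|\Delta\|_\infty,\qquad\|\Delta'\|_\infty,\qquad\|z(y+\Delta')-\bar z\|_\infty,\qquad(M/\mu)\|\Delta_K-\Delta'_K\|$$
is at most $1/8$. For large $n$ we have $N\le\sqrt n$. Bernstein's inequality and Gaussian concentration then show that the first three bounds fail with total probability at most $6p\exp(-cN)\le6/n$, if $C_*$ is large. With (A.4), this gives $P(\mathcal E^c)\le CD/\sqrt n$.

On $\mathcal E$, we have $|z_j(y+\Delta')|\le\tau-3/8$ for $j\notin K$. Thus $v'=v(y+\Delta')$ is supported in $K$. Let $v''$ minimize the objective with input $y+\Delta$ over vectors supported in $K$. Strong convexity gives $\|v''-v'\|\le\|\Delta_K-\Delta'_K\|/\mu$. For $j\notin K$,
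$$|(y+\Delta-Jv'')_j|\le|z_j(y+\Delta')|+|\Delta_j|+|\Delta'_j|+M\|v''-v'\|\le\tau.$$
So $v''$ satisfies the optimality conditions of the unrestricted convex problem, and $v''=v(y+\Delta)$.

One step therefore changes $E\psi(v(\cdot))$ by at most $CD/\sqrt n$. The $N$ steps change it by at most $C\ell D/\sqrt n=CD/k$. ∎

### Proof of Theorems 1 and 2

*Step 1: the quadratic problem with the signals unpenalized.* Let $F^\circ$ be $F$ without the penalty terms indexed by $\mathcal S$. Use $i=1$ for the unrestricted problem and $i=0$ for the restricted one. Their free unpenalized index sets are $\mathcal F_1=\mathcal T\cup\mathcal S$ and $\mathcal F_0=\mathcal S$. For $\mathcal F=\mathcal F_i$, put
$$\Gamma_i=I_{\mathcal{FF}}^{-1}I_{\mathcal{FN}},\qquad J_i=I_{\mathcal{NN}}-I_{\mathcal{NF}}\Gamma_i,\qquad w^i=U_{\mathcal N}-\Gamma_i^TU_{\mathcal F}.$$
Minimizing $F^\circ$ over $x_{\mathcal F}$ with $x_{\mathcal N}=v$ gives
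$$H_i(v)=-\tfrac12U_{\mathcal F}^TI_{\mathcal{FF}}^{-1}U_{\mathcal F}+\tfrac12v^TJ_iv-v^Tw^i+\sum_j\rho(v_j).$$
The minimizer $x^i$ of $F^\circ$ in problem $i$ is therefore given by
$$x^i_{\mathcal N}=v^i:=v(w^i),\qquad x^i_{\mathcal F}=I_{\mathcal{FF}}^{-1}U_{\mathcal F}-\Gamma_iv^i, \tag{A.5}$$
where $v(\cdot)$ is formed with $J=J_i$.

The Schur complement $J_i$ is the covariance of $w^i$. Its spectrum lies in $[m,M]$ and its diagonal entries are at most $\sigma^2$. Also $\|\Gamma_i\|\le M/m$ and $\|Ew^i\|\le C\|\delta\|=o(\tau)$. Hence Lemmas 3 and 4 apply. Condition (3) gives $\tau\to\infty$ and $\kappa(\tau)=o(\sqrt n/\ell)$, so in both settings
$$g(w^i)^2=o_p(k),\qquad\varepsilon\to0. \tag{A.6}$$

Define
$$\zeta=C_{11.2}^{-1/2}(U_{\mathcal T}-I_{\mathcal{TS}}I_{\mathcal{SS}}^{-1}U_{\mathcal S}),\qquad B=C_{11.2}^{-1/2}(I_{\mathcal{TN}}-I_{\mathcal{TS}}I_{\mathcal{SS}}^{-1}I_{\mathcal{SN}}).$$
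Then $\|B\|\le C$. Completing the square gives $H_0(v)-H_1(v)=\|\zeta-Bv\|^2/2$. Since $v^i$ minimizes $H_i$, the quantity $T^*=2\{H_0(v^0)-H_1(v^1)\}$ satisfies
$$\|\zeta-Bv^0\|^2\le T^*\le\|\zeta-Bv^1\|^2.$$
By Lemmas 3 and 4,
$$E\min(1,\|Bv^i\|)\le C\sqrt d\,\exp(-c_0\tau^2)+C\varepsilon\to0. \tag{A.7}$$
Consequently $\sqrt{T^*}=\|\zeta\|+o_p(1)$.

*Step 2: the signals lie where the penalty is flat.* If $s=0$, then $F=F^\circ$. Otherwise let $h=\sqrt n(\beta_{\min}-a\lambda)$. By (E), $h\ge\tau$ and $h\ge\sqrt n\beta_{\min}/(a+1)$. Thus $h\gg\|\delta\|+\sqrt{\log(s+2)}$.

The coordinates of $I_{\mathcal{FF}}^{-1}U_{\mathcal F}$ in $\mathcal S$ have maximum modulus $O_p(\|\delta\|+\sqrt{\log(s+2)})$. This follows from Bernstein's inequality under (C2), and from (A.1) and the Gaussian tail bound under (C1).

For the other term in (A.5), let $b_j^T$ be the rows of $(m/M)\Gamma_i$. Apply Lemmas 3 and 4 with
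$$\psi(v)=\min\Big\{1,\Big(\max_{j\in\mathcal S}|b_j^Tv|-t\Big)_+\Big\},\qquad t=\frac{mh}{2M}-1.$$
This gives
$$P\Big\{\max_{j\in\mathcal S}|(\Gamma_iv^i)_j|>h/2\Big\}\le Cs\exp\{-c(\tau^2+h^2)\}+C\varepsilon\to0. \tag{A.8}$$

With probability tending to one, therefore, $|\sqrt n\beta_{0j}+x^i_j|>a\tau$ for all $j\in\mathcal S$ and $i=0,1$. On that event, $F-F^\circ$ equals one and the same constant near $x^0$ and near $x^1$. Since $F$ is convex, $x^i$ also minimizes $F$ in problem $i$, and $T^*=2\{F(x^0)-F(x^1)\}$.

*Step 3: return to the likelihood.* Put
$$K_i=\mathcal F_i\cup\{j\in\mathcal N:|z_j(w^i)|>\tau-1/2\}.$$
This set contains the support of $x^i$. By Lemma 2, (A.5) and (A.6), both $|K_i|$ and $\|x^i\|^2$ are $o_p(k)$. We work on the event, of probability tending to one, on which the conclusion of Step 2 holds, $|K_i|\le k$, $\|x^i\|+\|\delta\|+1\le\sqrt k$, and $\eta$ is below a sufficiently small constant.

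To prove existence, let $x$ minimize $F-R$ over the vectors supported in $K_i$ with $\|x-x^i\|\le1$. Then
$$\tfrac\mu2\|x-x^i\|^2\le F(x)-F(x^i)\le\eta\|x-x^i\|, \tag{A.9}$$
so $\|x-x^i\|\le2\eta/\mu<1$.

For $j\in\mathcal N\setminus K_i$ we have $(Ix^i-U)_j=-z_j(w^i)$. The $j$th partial derivative at $x$ of the negative log-likelihood thus has modulus at most
$$\tau-1/2+2M\eta/\mu+\eta<\tau-1/4.$$
Since $\rho'(0+)=\tau$, setting these coordinates to zero does not increase $F-R$ at points sufficiently close to $x$. Hence $x$ is a local minimizer in all of problem $i$, and the corresponding $\beta$ is regular.

Now let $x$ correspond to any regular local maximizer in problem $i$. The segment from $x$ to $x^i$ lies in the region of Lemma 1. The one-sided derivative of $F-R$ at $x$ along this segment is nonnegative, so convexity of $F$ gives (A.9) again. It follows that
$$|(F-R)(x)-(F-R)(x^i)|\le4\eta^2/\mu.$$
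Strong convexity also gives $\mu\|x^0-x^1\|^2\le T^*$, and so $|R(x^0)-R(x^1)|\le\eta\sqrt{T^*/\mu}$. Altogether,
$$|T_n-T^*|\le2\eta\sqrt{T^*/\mu}+16\eta^2/\mu.$$
This implies $|\sqrt{(T_n)_+}-\sqrt{T^*}|\le C\eta$. By Lemma 1 and Step 1,
$$\sqrt{(T_n)_+}=\|\zeta\|+o_p(1).$$

*Step 4: the distribution.* The vector $\zeta$ has mean $C_{11.2}^{1/2}\delta$ and identity covariance. By (A.1), it can be coupled within $o_p(1)$ of a Gaussian vector with the same moments. The squared norm of that vector is $\chi^2_d(\gamma)$.

The law of the norm itself is a Poisson mixture of central chi laws, whose densities are bounded by an absolute constant. An $o_p(1)$ error in the square root therefore has a vanishing effect in Kolmogorov distance. This proves Theorem 2, and Theorem 1 is the case $\delta=0$. ∎

### Proof of Theorem 3

(i) Add $p-2$ independent $N(\beta_j,1)$ coordinates, with true means zero, to the model of Section 2.2. Conditions (A)–(E) hold with (C2), $m=1/2$ and $\nu=1/2.7$. The objective is strictly concave, and the added coordinates cancel from $T_n$. The SCAD function $\rho$ depends continuously on $\tau$ in the supremum norm, so $T_n$ is continuous in $\tau$. Both assertions now follow from Section 2.2.

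(ii) Let $V$ be normal with identity covariance and mean
$$(\beta_1+\|\beta_2\|^2/2,\ \beta_2^T)^T,\qquad\beta_2\in\mathbf R^{p-1},$$
and let $\beta_0=0$. Then $I=\mathrm{Id}$. For a unit vector $y=(y_1,y_2^T)^T$, the first two directional derivatives of $\log f$ at zero are $y^TV$ and $V^{(1)}\|y_2\|^2-1$, where $V^{(1)}$ is the first coordinate of $V$. The third derivative at $\beta$ is $-3(y_1+\beta_2^Ty_2)\|y_2\|^2$. Thus (A)–(E) hold with (C2).

Write $\sqrt n\bar V=(Z_1,Z_2^T)^T$ and $b=\sqrt n\beta_2$. Up to a constant,
$$-PQ_n=\tfrac12\Big(Z_1-\sqrt n\beta_1-\frac{\|b\|^2}{2\sqrt n}\Big)^2+\Psi(b),\qquad\Psi(b)=\tfrac12\|Z_2-b\|^2+\sum_j\rho(b_j).$$
At an unrestricted local maximizer the first term vanishes, and $b$ is the unique minimizer $\hat b$ of $\Psi$. Any restricted fit $\tilde b$ therefore gives
$$T_n\ge\Big(Z_1-\frac{\|\tilde b\|^2}{2\sqrt n}\Big)^2+(1-\nu)\|\tilde b-\hat b\|^2. \tag{A.10}$$

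Since $|\rho'|\le\tau$, we have $|\hat b_j|\ge|Z_{2j}|-\tau$. So $\|\hat b\|^2$ is at least the number of $j$ with $|Z_{2j}|\ge\tau+1$. This binomial count has mean at least $cp\exp\{-(\tau+2)^2/2\}$, which by hypothesis is of larger order than $\sqrt n$. Hence $\|\hat b\|/n^{1/4}\to\infty$ in probability.

By (A.10), the event $T_n\le t$ forces
$$\|\hat b\|\le\{2\sqrt n(|Z_1|+\sqrt t)\}^{1/2}+\{t/(1-\nu)\}^{1/2}.$$
Its probability therefore tends to zero for every fixed $t>0$. ∎

### Proof of Theorem 4

The quantities $\eta$, $\zeta$ and $w^i$ do not depend on $\lambda$, and $g(w^i)$ is nonincreasing in $\tau$. Step 3 above is deterministic. It thus suffices to show that $\|Bv^i\|=o_p(1)$, and that the event in (A.8) is avoided, uniformly over $\Lambda$. Here $h$ is computed at the largest grid point.

We have $\|w^i\|_\infty=O_p(\sqrt p)$ under (C1) and $\|w^i\|_\infty=O_p(\sqrt\ell)$ under (C2). With probability tending to one, therefore, $v^i=0$ at all grid points with $\tau>n^{1/4}$.

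There are $O(\log n)$ other grid points, and we sum (A.7) and (A.8) over them. Let $\tau_0=\sqrt n\lambda_0$. Because the grid is geometric and $\tau_0\to\infty$, the sums of $\exp(-c\tau^2)$ and of $\kappa(\tau)$ are at most constant multiples of their first terms. The sum of the terms $\varepsilon$ is $O(p^{5/4}\log n/\sqrt n)$ under (C1) and $O(\{\log n+\kappa(\tau_0)\}/k)$ under (C2). Hence the summed bounds tend to zero, and $\sqrt{(T_n)_+}=\|\zeta\|+o_p(1)$ uniformly over $\Lambda$. Step 4 completes the proof. ∎
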